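# A one-lemma analysis of optimistic minimax search

Claude

*Autonomous unpublished manuscript*

***Abstract*—Buşoniu, Munos, and Páll bounded the error of optimistic minimax search in terms of its budget and an asymptotic branching factor. Their proof, like later analyses of related algorithms, has two structural parts: an induction over the tree showing that the propagated bounds are valid, and a nesting property along the selected path. We show that the induction can be removed. The descent rule of the algorithm makes sense for any two functions that obey the minimax recursion, and substituting the true value for either bound proves that the other bound is valid. The whole analysis then follows from one observation about a single move, with the original branching factor, constants, and rates. Examples illustrate the argument and the role of the assumptions.**

## I. Introduction

Optimistic methods spend their computation where the available bounds leave the most room for a good solution [8]. For a maximizer and a minimizer who act in turn, this principle gives *optimistic minimax search* (OMS) [3], the best-first variant [9] of B* [2]. OMS maintains a lower bound $L$ and an upper bound $B$ on the value $v$ of each node in a growing tree. It finds the next leaf to expand by letting the maximizer follow $B$ and the minimizer follow $L$.

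The main result of Buşoniu, Munos, and Páll [3, Theorem 8] bounds the error of OMS after $n$ expansions. Its proof establishes two facts and then counts nodes. The first fact, *nesting*, is that the interval $[L,B]$ can only widen along the selected path. The second, *validity*, is that $L\le v\le B$ throughout the tree. Validity is the longer step, and is proved by an induction from the leaves with four cases.

Here we obtain both facts from the same statement. If the maximizer follows a function $F$ and the minimizer follows a function $G$, both obeying the minimax recursion, then $F$ never decreases and $G$ never increases. The pair $(B,L)$ gives nesting, while the pairs $(L,v)$ and $(v,B)$ give validity. The original proof is already elementary. What we gain is that its longer structural step becomes an instance of its shorter one.

The closest later analyses also treat the two facts separately. For trees with noisy leaves, Kaufmann and Koolen [7] prove validity by induction (their Proposition 1) and then use a nesting lemma. Huang et al. [6] prove by induction that minimax values are monotone in the leaf values, and separately verify an interval inclusion property. Validity is again a lemma of its own in the recent work of Chen and Chen [4]. OMS has also been extended to dwell-time constraints [1]. We know of no earlier analysis of OMS that derives validity from the descent rule.

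The ingredients of our argument are older. For the pair $(B,L)$, our lemma is Lemma 4 of [3], and it holds in general for the same reason. Comparing two quantities by playing one strategy against another is a classical device. In game-tree search it appears as the fact that a max and a min solution tree share a leaf; see [10], [11] for solution trees. The final count is the standard one in optimistic planning [5], also used in [3].

Section II states the problem and Section III the algorithm. Section IV contains the proof, which relies on no outside result, followed by two examples. Section V concludes.

## II. Problem definition

The setting is that of [3]. A max agent and a min agent alternately choose actions from finite sets $U$ and $W$, with the max agent starting. A finite action sequence $\mathbf z$ is a *node*, and its length $d(\mathbf z)$ is its *depth*. The empty sequence $\mathbf z_0$ is the root. A node is a max or min node according to whose turn it is, and its one-action extensions form its set of children $\mathcal C(\mathbf z)$.

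Each action earns a reward, which may depend on the whole sequence so far. The *return* of an infinite sequence is the sum of its rewards. The *value* $v(\mathbf z)$ is the limit, as $k\to\infty$, of the minimax value of the sum of the first $2k$ rewards, given that the sequence begins with $\mathbf z$. As in [3], these sums and limits are assumed to exist. The quantity sought is $v^*=v(\mathbf z_0)$.

Limits commute with finite maxima and minima, so $F=v$ satisfies the *minimax recursion*

$$
F(\mathbf z)=\begin{cases}\max_{\mathbf z'\in\mathcal C(\mathbf z)}F(\mathbf z') & \text{at a max node } \mathbf z,\\[2pt] \min_{\mathbf z'\in\mathcal C(\mathbf z)}F(\mathbf z') & \text{at a min node } \mathbf z.\end{cases}\tag{1}
$$

*Assumption 1:* The algorithm has access to functions $l$ and $b$ such that, for a decreasing positive sequence $\delta$ and every node $\mathbf z$,

$$l(\mathbf z)\le v(\mathbf z)\le b(\mathbf z),\tag{2}$$

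$$b(\mathbf z)-l(\mathbf z)\le\delta(d(\mathbf z)).\tag{3}$$

In [3], $l(\mathbf z)$ and $b(\mathbf z)$ are introduced as bounds on the returns of all infinite sequences beginning with $\mathbf z$. Property (2) is then taken to hold by definition, at the start of the proof of Lemma 5 there. We therefore start from the same premises. We state (2) explicitly because there are pathological reward series for which it fails, and the theorem fails with it (Example 3).

*Example 1: Uniformly convergent returns.* Suppose that $l$ and $b$ bound the returns, and that on every infinite sequence the sum of the first $2k$ rewards is within $\varepsilon_k\to0$ of the return. The minimax value at $\mathbf z$ for horizon $2k\ge d(\mathbf z)$ is one of these partial sums, so it lies in $[l(\mathbf z)-\varepsilon_k,\,b(\mathbf z)+\varepsilon_k]$. Taking the limit gives (2). This covers the discounted games and control problems of [3]. □

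## III. Algorithm

OMS stores a finite tree $\mathcal T$ in which each inner node has all its children. Call $F:\mathcal T\to\mathbb R$ a *minimax function* if it satisfies (1) at every inner node. The restriction of $v$ to $\mathcal T$ is one such function. The algorithm computes two others: $L$, which equals $l$ on the leaves, and $B$, which equals $b$ on the leaves.

Given minimax functions $F$ and $G$, an *$(F,G)$-play* from a node is a path down to a leaf that moves

- from each max node to a child with the largest $F$, and
- from each min node to a child with the smallest $G$.

Ties may be resolved in any way. Since $\mathcal T$ is finite, such a play exists from every node. In these terms, the algorithm of [3] reads as follows.

> **Algorithm 1** Optimistic minimax search
>
> **Input:** budget $n\ge1$
>
> 1. Set $\mathcal T=\{\mathbf z_0\}$.
> 2. Repeat $n$ times: compute $L$ and $B$, follow a $(B,L)$-play from the root, and *expand* the leaf reached by adding its children to $\mathcal T$.
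>
> **Output:** a deepest expanded node $\hat{\mathbf z}$, with $l(\hat{\mathbf z})$ and $b(\hat{\mathbf z})$

We write $h^*=d(\hat{\mathbf z})$.

## IV. Analysis

The only lemma we need concerns a single move.

*Lemma 2:* Along an $(F,G)$-play, $F$ never decreases and $G$ never increases.

*Proof:* By (1), a move from a max node preserves $F$, because it goes to a maximizing child, and cannot raise $G$, because $G$ at that node is the maximum over all children. Symmetrically, a move from a min node preserves $G$ and cannot lower $F$. ■

Applying it to three plays gives the *a posteriori* guarantee.

*Theorem 3:* If OMS expands $\mathbf z$, then every node $\mathbf y$ on the path from the root to $\mathbf z$, endpoints included, satisfies $|v^*-v(\mathbf y)|\le\delta(d(\mathbf z))$. In particular, $|v^*-v(\hat{\mathbf z})|\le\delta(h^*)$.

*Proof:* Consider the tree at the moment $\mathbf z$ is selected. The path from $\mathbf y$ to $\mathbf z$ is a $(B,L)$-play. From $\mathbf y$, follow also an $(L,v)$-play to a leaf $\mathbf p$, and a $(v,B)$-play to a leaf $\mathbf q$. Lemma 2, together with (2) at $\mathbf p$ and $\mathbf q$, gives

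$$
\begin{aligned}
(B,L):&\qquad l(\mathbf z)\le L(\mathbf y)\quad\text{and}\quad B(\mathbf y)\le b(\mathbf z),\\
(L,v):&\qquad L(\mathbf y)\le l(\mathbf p)\le v(\mathbf p)\le v(\mathbf y),\\
(v,B):&\qquad v(\mathbf y)\le v(\mathbf q)\le b(\mathbf q)\le B(\mathbf y).
\end{aligned}\tag{4}
$$

Thus $[l(\mathbf z),b(\mathbf z)]$ contains the value of every node on the path, including the value $v^*$ of the root. By (3), its length is at most $\delta(d(\mathbf z))$. ■

The last two lines of (4) do not involve $\mathbf z$, and hold at any node at any stage. At the root of the final tree they give $v^*\in[L(\mathbf z_0),B(\mathbf z_0)]$, so both claims of [3, Theorem 6] are recovered.

The *a priori* guarantee uses the complexity measure of [3].

*Definition 4:* Let $\mathcal T_h^*$ be the set of nodes $\mathbf z$ of depth $h$ such that $|v^*-v(\mathbf y)|\le\delta(h)$ for all $\mathbf y$ on the path from the root to $\mathbf z$. Fix $C>0$ and $\kappa>0$ with $|\mathcal T_h^*|\le C\kappa^h$ for all $h\ge0$.

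The smallest such $\kappa$ is the asymptotic branching factor, but any admissible pair $(C,\kappa)$ may be used. Necessarily $\kappa\ge1$: with a large enough budget OMS reaches any given depth, so by Theorem 3 no $\mathcal T_h^*$ is empty. We can now prove the main result, [3, Theorem 8].

*Theorem 5:* Define $h(n)=\min\{h:\sum_{j=0}^{h}C\kappa^j\ge n\}$.

(i) After $n$ expansions, $|v^*-v(\hat{\mathbf z})|\le\delta(h(n))$.

(ii) If $\delta(h)\le c\beta^h$ for all $h$, with $c>0$ and $\beta\in(0,1)$, then

$$
\delta(h(n))\le\begin{cases}c\left(\dfrac{\kappa-1}{C\kappa}\,n\right)^{-\frac{\log(1/\beta)}{\log\kappa}} & \text{if }\kappa>1,\\[10pt] c\,\beta^{\,n/C-1} & \text{if }\kappa=1.\end{cases}\tag{5}
$$

*Proof:* The $n$ expanded nodes are distinct, and by Theorem 3 they lie in $\mathcal T_0^*\cup\dots\cup\mathcal T_{h^*}^*$. Hence $n\le\sum_{j=0}^{h^*}C\kappa^j$, which means $h^*\ge h(n)$. Therefore $|v^*-v(\hat{\mathbf z})|\le\delta(h^*)\le\delta(h(n))$, proving (i).

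For (ii), put $h=h(n)$. If $\kappa>1$, summing the geometric series gives $n\le C\kappa^{h+1}/(\kappa-1)$, that is, $\kappa^h\ge\frac{\kappa-1}{C\kappa}n$. Raising this to the negative power $-\log(1/\beta)/\log\kappa$ turns the left side into $\beta^h$ and yields (5). If $\kappa=1$, then $n\le C(h+1)$, so $\beta^h\le\beta^{n/C-1}$. ■

This completes the proof. The following examples are not needed for it.

*Example 2: Three different plays.* Take binary actions and the complete tree of depth two, with these data at the leaves.

| leaf | $l$ | $v$ | $b$ |
|---|---|---|---|
| 00 | 1 | 3 | 9 |
| 01 | 2 | 7 | 8 |
| 10 | 4 | 5 | 7 |
| 11 | 3 | 6 | 6 |

The triple $(L,v,B)$ equals $(1,3,8)$ at node 0, $(3,5,6)$ at node 1, and $(3,5,8)$ at the root. The three plays from the root end at $\mathbf z=00$, $\mathbf p=10$, and $\mathbf q=11$. The last two lines of (4) read $3\le4\le5\le5$ and $5\le6\le6\le8$, and the first places $[3,8]$ inside $[1,9]$. Only the first play is carried out by the algorithm. The other two use the unknown function $v$ and exist only in the analysis. □

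*Example 3: Property (2) cannot be omitted.* Take binary actions. Let the reward be $+1$ the first time the max agent chooses 1, $-1$ on its following turn, and $0$ otherwise. Every return is $0$, so $l=b=0$ bound the returns and satisfy (3) with $\delta(h)=2^{-h-1}$.

With a finite horizon, however, the max agent can save its first 1 for its last turn. Thus $v^*=1$, whereas $v(\mathbf z)=0$ once that agent has chosen 1. All comparisons made by OMS are ties, so it may always follow action 1. For every $n\ge2$ it then has $|v^*-v(\hat{\mathbf z})|=1>\delta(h(n))$. So bounds on the returns alone do not imply Theorem 5. They must also apply to the node values, as they are taken to do in [3]. □

## V. Conclusions

The guarantees of optimistic minimax search follow from one monotonicity property of greedy play, applied to the pairs $(B,L)$, $(L,v)$, and $(v,B)$, and from a count of the expanded nodes. No separate induction is needed to validate the propagated bounds.

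The proof uses the value function only through (1) and (2). It therefore applies unchanged when the agents do not strictly alternate, when the finite number of actions varies between nodes, or when the payoff is not a sum of rewards. Whether a similar comparison of plays can handle the other variants of B* in [9], whose analysis was proposed in [3], is not addressed here.
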